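# Exact line searches can prevent proximal-point and gradient methods from minimizing a smooth convex function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The damped proximal-point (DPP) method of Andreani, Birgin, Martínez and Yuan minimizes a convex quadratic by exact line searches along proximal directions. It converges whenever a solution exists, even if the solution set is unbounded. In this paper it is shown that this property does not follow from convexity and smoothness. For any given proximal parameter, a $C^\infty$ convex function of three variables is constructed, with bounded Hessian and attained minimum value 0, on which the DPP values tend to 1 from every initial point in an open ball. All the line searches have unique solutions. The steepest descent and regularized Newton methods, with exact line searches, generate the same sequences and fail as well. The dimension is the least possible: for smooth convex functions of two variables with bounded Hessian, every infinite sequence generated by one of these methods is minimizing. In any dimension, convergence of the DPP values to the infimum is restored by restricting the $k$-th line search to $[0,\sqrt{k+1}]$.

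**Key words:** Proximal-point method, steepest descent, exact line search, convex minimization, false convergence.

**AMS Subject Classification:** 65K05, 90C25, 90C30.

## 1 Introduction

The subject of this paper is the problem

$$\text{Minimize } f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is convex and differentiable. The level sets of $f$ are not assumed to be bounded. A sequence $\{x_k\}$ is called *minimizing* if $f(x_k)\to\inf f$.

Andreani, Birgin, Martínez and Yuan [1] met the quadratic case of (1) inside the faces of a dual subproblem, where the Hessian $B$ may be singular. Their damped proximal-point (DPP) method solves

$$(B+\sigma I)d_k=-\nabla f(x_k) \tag{2}$$

and minimizes $f$ exactly along $d_k$. According to Theorems 7.1 and 7.2 of [1], the iterates converge to a solution if there is one, and tend to infinity otherwise.

It is natural to ask whether $f$ needs to be quadratic. Without the line search, the proximal-point method is minimizing for every convex function [9] and converges whenever a solution exists [12]. From any given point, the DPP step reduces $f$ at least as much as the proximal step. So, one would expect the DPP sequence to be minimizing too.

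The closest earlier results concern Cauchy's steepest descent method with exact line searches. Its worst-case rate on smooth strongly convex functions is known exactly [6]. Wolfe [16] showed that it may converge to a nonoptimal point of a nondifferentiable convex function. Gonzaga [8] and Bolte and Pauwels [3] constructed differentiable convex functions on which the iterates have several limit points. In those examples the iterates are bounded, so the values do tend to the minimum.

It is also well known that a sequence along which the gradient of a convex function tends to zero need not be minimizing [2, 14]. This *false convergence* has been excluded for the gradient method with Armijo steps [4, 10] and, under additional conditions, for other descent methods [15]. We know of no earlier example in which exact line searches produce it on a smooth convex function.

In this paper we construct such an example in $\mathbb R^3$. The function is $C^\infty$, has a bounded Hessian and attains its minimum, and the failure occurs on an open set of initial points. Equation (2) has two natural extensions to nonquadratic functions, the proximal direction and the regularized Newton direction. The example covers both of them, as well as Cauchy's direction. We also prove that no such example exists in $\mathbb R^2$.

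Section 2 defines the methods and collects their elementary properties. Functions of two variables are treated in Section 3. The geometry of the example is developed in Section 4, and the main theorem is proved in Section 5. A safeguard for the steplength is analyzed in Section 6. Section 7 contains final remarks and open questions.

**Notation.**

$\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm;

$\mathcal B(z,r)$ is the open ball with center $z$ and radius $r$;

$\mathbb N=\{0,1,2,\dots\}$;

$a_j\asymp b_j$ means that $a_j/b_j$ lies between two positive constants for all large $j$.

## 2 The DPP method for convex functions

Given $\sigma>0$, three search directions will be considered.

**(P) Proximal direction.** $d(x)=p-x$, where $p$ minimizes $f(\cdot)+\frac\sigma2\|\cdot-x\|^2$. Equivalently, $p$ is the unique solution of

$$p=x-\nabla f(p)/\sigma. \tag{3}$$

**(N) Regularized Newton direction.** $d(x)=-[\nabla^2f(x)+\sigma I]^{-1}\nabla f(x)$. In this case $f$ is assumed to be of class $C^2$.

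**(C) Cauchy direction** [5]. $d(x)=-\nabla f(x)$.

**Algorithm 2.1.** *Descent with exact line searches*

Fix one of the three directions and $x_0\in\mathbb R^n$. Iteration $k$ consists of the following steps.

**Step 1.** *Optimality test*

If $\nabla f(x_k)=0$, stop. Otherwise, set $d_k=d(x_k)$.

**Step 2.** *Line search*

If $f(x_k+\alpha d_k)$ has no minimizer on $\alpha\ge0$, stop. Otherwise, let $\alpha_k$ be a minimizer and set $x_{k+1}=x_k+\alpha_kd_k$.

**Remark.** When $f$ is quadratic, both (P) and (N) reduce to (2), and Algorithm 2.1 becomes Algorithm 7.1 of [1].

We write $p_k=x_k+d_k$ for the choice (P), and $p_k=x_k$ for (N) and (C). In all cases, $g_k=\nabla f(p_k)$. The two results below are standard, and their proofs are included for completeness.

**Lemma 2.1.** *If $\nabla f(x)\ne0$, then $d(x)$ is a descent direction at $x$. At every completed iteration of Algorithm 2.1, the point $x_{k+1}$ minimizes $f$ on the whole line $x_k+\mathbb Rd_k$, and*

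$$g_k^T(x_k-z)\ge f(x_{k+1})-f(z)\quad\forall\,z\in\mathbb R^n. \tag{4}$$

*Proof.* The descent property is clear for (N) and (C). For (P), convexity and (3) give

$$f(x)\ge f(p)+\|\nabla f(p)\|^2/\sigma, \tag{5}$$

and $\nabla f(p)=0$ would imply $p=x$ and $\nabla f(x)=0$. So, $f(p)<f(x)$.

It follows that $\alpha_k>0$. By convexity, $x_{k+1}$ is a minimizer on the whole line. Finally, $g_k^T(x_k-p_k)\ge0$ and $f(p_k)\ge f(x_{k+1})$. Therefore,

$$g_k^T(x_k-z)\ge g_k^T(p_k-z)\ge f(p_k)-f(z)\ge f(x_{k+1})-f(z).\qquad\square$$

**Theorem 2.1.** *If an infinite sequence generated by Algorithm 2.1 has a limit point, then it is minimizing.*

*Proof.* Let $x_*$ be a limit point. The values $f(x_k)$ decrease to $f(x_*)$. Hence, for all $\alpha\ge0$,

$$f(x_*)\le f(x_{k+1})\le f(x_k+\alpha d(x_k)).$$

The mapping $d(\cdot)$ is continuous in the three cases. Taking limits along a subsequence, we get $f(x_*)\le f(x_*+\alpha d(x_*))$ for all $\alpha\ge0$. By Lemma 2.1, $\nabla f(x_*)=0$. □

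If the solution set of (1) is nonempty and bounded, all the level sets are bounded and Theorem 2.1 applies. The remaining cases correspond, for quadratics, to a singular matrix $B$.

## 3 Convergence in two variables

In this section we show that false convergence cannot occur in the plane.

**Theorem 3.1.** *Let $f:\mathbb R^2\to\mathbb R$ be convex and differentiable. For the choice (N), assume also that $f$ is $C^2$ and $\|\nabla^2f(x)\|\le L$ for all $x$. Then every infinite sequence generated by Algorithm 2.1 is minimizing.*

*Proof.* Suppose that the thesis is false. After a translation, we may assume that

$$f(0)<\lim_{k\to\infty}f(x_k). \tag{6}$$

By Theorem 2.1, $\|x_k\|\to\infty$. Let $K\subset\mathbb N$ be an infinite set such that $\lim_{k\in K}x_k/\|x_k\|=e$. For $\tau\ge0$ and $k$ large, convexity gives

$$f\Big(\frac{\tau x_k}{\|x_k\|}\Big)\le\Big(1-\frac\tau{\|x_k\|}\Big)f(0)+\frac{\tau}{\|x_k\|}f(x_0).$$

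Therefore,

$$f(\tau e)\le f(0)\quad\forall\,\tau\ge0. \tag{7}$$

By (4), (6) and (7), $g_k^T(x_k-\tau e)>0$ for all $\tau\ge0$. So,

$$g_k^Tx_k>0\ge g_k^Te. \tag{8}$$

By Lemma 2.1, $f\ge f(x_{k+1})>f(0)$ on the line $x_k+\mathbb Rd_k$. Hence this line does not meet the ray $\{\tau e\mid\tau\ge0\}$. It follows that one of its two unit normals, say $b_k$, satisfies

$$b_k^Tx_k>0\ge b_k^Te. \tag{9}$$

Any unit vector $u$ with $u^Tx_k>0\ge u^Te$ satisfies $|u^Te|\le\|e-x_k/\|x_k\|\,\|$. Thus, by (8) and (9),

$$\lim_{k\in K}\frac{g_k^Te}{\|g_k\|}=\lim_{k\in K}b_k^Te=0.$$

Since $n=2$, the vectors $b_k$ and $d_k/\|d_k\|$ form an orthonormal basis. So, the distance from $d_k/\|d_k\|$ to $\{e,-e\}$ tends to zero for $k\in K$, and

$$\lim_{k\in K}\frac{g_k^Td_k}{\|g_k\|\,\|d_k\|}=0.$$

However, this quotient equals $-1$ for (P) and (C). For (N) it is at most $-\sigma/(\sigma+L)$, because $-g_k^Td_k\ge\sigma\|d_k\|^2$ and $\|g_k\|\le(\sigma+L)\|d_k\|$. This is a contradiction. □

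## 4 A zigzag on a folded surface

In this section we prescribe the points, gradients and function values of the example. Building a function from such data is a usual device in worst-case analysis [13]. Long steps along almost flat parts of a level surface already appear in [3, 8]. Here such steps are made to carry the iterates to infinity, while the level stays away from the optimal one.

The iterates will cross a widening valley from wall to wall. Each crossing is orthogonal to the wall that it leaves, so it also advances along the valley. The crossings lie close to a concave roof, which is part of the same level surface and keeps the line search from finding a much lower value in the middle. The roof is obtained by folding a plane along the crossings.

From now on, $e=(0,1,0)^T$. In the next lemma, $\nu_j$ is the normal to a wall and $\mu_j$ is the normal to the roof.

**Lemma 4.1.** *There exist points $z_j\in\mathbb R^3$, $j\ge0$, and unit vectors $\mu_j$, $j\ge1$, with the following properties, where $\nu_j=(z_j-z_{j+1})/\|z_j-z_{j+1}\|$.*

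(a) *$z_0=0$, $\|z_j\|\asymp j^{21/2}$, $z_j/\|z_j\|\to e$ and $\|z_{j+1}-z_j\|\asymp j^{10}$.*

(b) *$\mu_j^T\nu_{j-1}=\mu_j^T\nu_j=0$ and $\mu_j\to(0,0,1)^T$.*

(c) *$\mu_j^Te<0$ and $\nu_j^Te<0$.*

(d) *For all sufficiently large $j$ and all $i\in\mathbb N$,*

$$\mu_j^T(z_j-z_i)\ge\max\{i,j\}^6\quad\text{if }|i-j|\ge2, \tag{10}$$

$$\nu_j^T(z_j-z_i)\ge\max\{i,j\}^6\quad\text{if }i\ne j. \tag{11}$$

*Proof.* We begin with a zigzag in the plane. For $j\in\mathbb N$, define

$$w_j=j(j+1)\cdots(j+9),\qquad s_j=\sqrt{\frac5{j+5}},\qquad h_j=s_j(w_j+w_{j+1}),$$

$$\eta_j=\sum_{l<j}h_l,\qquad P_j=((-1)^jw_j,\ \eta_j)^T.$$

Since $(w_{j+1}-w_j)/(w_{j+1}+w_j)=s_j^2$, we have

$$w_{j+1}-w_j=s_jh_j,\qquad P_{j+1}-P_j=(w_j+w_{j+1})\,((-1)^{j+1},\ s_j)^T. \tag{12}$$

The sequence $\{s_j\}$ is strictly decreasing, and

$$w_j\asymp j^{10},\qquad h_j\asymp j^{19/2},\qquad\eta_j\asymp j^{21/2},\qquad s_j-s_{j+1}\asymp j^{-3/2}. \tag{13}$$

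For $l\ge1$, consider the affine function

$$N_l(\xi,\eta)=\eta-\eta_l+s_l\big((-1)^l\xi-w_l\big).$$

It vanishes at $P_l$ and $P_{l+1}$. Since $\{w_j\}$ is increasing,

$$N_l(P_i)\le\eta_i-\eta_l\le0\quad\text{if }i\le l. \tag{14}$$

If $i\ge l+1$, (12) gives $w_i-w_{l+1}\le s_l(\eta_i-\eta_{l+1})$. Hence,

$$N_l(P_i)\ge\eta_i-\eta_{l+1}-s_l(w_i-w_{l+1})\ge(1-s_l^2)(\eta_i-\eta_{l+1})\ge0\quad\text{if }i\ge l+1. \tag{15}$$

Now we fold the plane along the lines $N_l=0$. For $P\in\mathbb R^2$ and $j\ge1$, define

$$H(P)=\sum_{l\ge1}l^{-3}\big[\min\{0,N_l(P)\}-N_l(0)\big],$$

$$H_j(P)=-\sum_{1\le l<j}l^{-3}N_l(0)+\sum_{l\ge j}l^{-3}\big[N_l(P)-N_l(0)\big].$$

Both series converge, because $\|\nabla N_l\|\le\sqrt2$ and, for fixed $P$, $N_l(P)<0$ when $l$ is large. The function $H_j$ is affine, with

$$\nabla H_j=\sum_{l\ge j}l^{-3}((-1)^ls_l,\ 1)^T. \tag{16}$$

Moreover,

$$H_j-H=\sum_{1\le l<j}l^{-3}\max\{0,-N_l\}+\sum_{l\ge j}l^{-3}\max\{0,N_l\}. \tag{17}$$

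We know that $N_l(P_i)\ge0$ for $i\ge l$ and $N_l(P_i)\le0$ for $i\le l+1$. So,

$$H_j(P_i)=H(P_i)\quad\text{if }|i-j|\le1. \tag{18}$$

Set

$$\zeta_j=H(P_j),\qquad z_j=\begin{pmatrix}P_j\\ \zeta_j\end{pmatrix},\qquad\mu_j=\frac1{\sqrt{1+\|\nabla H_j\|^2}}\begin{pmatrix}-\nabla H_j\\1\end{pmatrix}.$$

Then $z_0=0$. By (12), (16) and (18),

$$\zeta_{j+1}-\zeta_j=\nabla H_{j+1}^T(P_{j+1}-P_j)=(w_j+w_{j+1})\sum_{l>j}l^{-3}\big(s_j-(-1)^{l+j}s_l\big).$$

This number lies between $0$ and $2h_j\sum_{l>j}l^{-3}$. Therefore,

$$0\le\zeta_{j+1}-\zeta_j=O(j^{15/2}),\qquad0\le\zeta_j=O(j^{17/2}). \tag{19}$$

Statement (a) follows from (12), (13) and (19). Statement (c) follows from (12) and (16). By (18), for all $i$,

$$\mu_j^T(z_j-z_i)=\frac{H_j(P_i)-H(P_i)}{\sqrt{1+\|\nabla H_j\|^2}}. \tag{20}$$

Since $\nabla H_j\to0$, (18) and (20) give (b).

Let us prove (10). If $i\ge j+2$, we keep only the term $l=j$ in (17) and use (15):

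$$H_j(P_i)-H(P_i)\ge j^{-3}(1-s_j^2)h_{i-1}\ge(1-s_1^2)\,i^{-3}h_{i-1}\asymp i^{13/2}.$$

If $i\le j-2$, we keep only the term $l=j-1$ and use (14):

$$H_j(P_i)-H(P_i)\ge(j-1)^{-3}h_{j-2}\asymp j^{13/2}.$$

By (20), these estimates imply (10) for large $j$.

It remains to prove (11). The case $i=j+1$ follows from (a). In general, by (12),

$$(z_{j+1}-z_j)^T(z_i-z_j)\ge(w_j+w_{j+1})S_{ij}+(\zeta_{j+1}-\zeta_j)(\zeta_i-\zeta_j), \tag{21}$$

where $S_{ij}=s_j(\eta_i-\eta_j)-(w_i-w_j)$. If $i\ge j+2$, the last term of (21) is nonnegative and

$$S_{ij}=\sum_{l=j}^{i-1}(s_j-s_l)h_l\ge(s_{i-2}-s_{i-1})h_{i-1}\asymp i^8.$$

If $i<j$, the last term of (21) is $O(j^{16})$ in absolute value, uniformly in $i$, and

$$S_{ij}=\sum_{l=i}^{j-1}(s_l-s_j)h_l\ge(s_{j-1}-s_j)h_{j-1}\asymp j^8.$$

Divide (21) by $\|z_{j+1}-z_j\|\asymp w_j+w_{j+1}\asymp j^{10}$. In both cases, for large $j$, we find that $\nu_j^T(z_j-z_i)$ is at least a fixed positive multiple of $\max\{i,j\}^8$. This proves (11). □

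Consecutive gradients of Cauchy's method are orthogonal. For this reason, we insert a comparatively short step along $-\mu_j$ between two consecutive crossings.

**Lemma 4.2.** *Given $\varepsilon>0$, there exist $y_k,a_k\in\mathbb R^3$ and $c_k>1$, $k\in\mathbb N$, such that the following statements hold, where $\ell_k(x)=c_k+a_k^T(x-y_k)$.*

(a) *$0<\|a_k\|\le\varepsilon$, $a_k\to0$, $c_k\to1$ and $\ell_k(0)\to-\infty$.*

(b) *$a_{k+1}^Ta_k=0$ and $y_{k+1}=y_k-T_ka_k/\|a_k\|$, with $T_k\ge1$.*

(c) *$\|y_k\|\to\infty$, $y_k/\|y_k\|\to e$ and $a_k^Te<0$.*

(d) *$c_i-\ell_k(y_i)\ge24\max\{\|a_i\|,\|a_k\|\}$ whenever $i\ne k$.*

*Proof.* Define

$$\gamma_j=j^{-4},\qquad\Delta_j=\tfrac12j^2(\gamma_j+\gamma_{j+1}),\qquad\delta_j=\tfrac12j^2(\gamma_j-\gamma_{j+1}).$$

Then $\Delta_j\asymp j^{-2}$ and $\delta_j\asymp j^{-3}$. Choose $J\ge2$ such that, for all $j\ge J$, the inequalities (10) and (11) hold and

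$$\gamma_j\le\varepsilon,\qquad24\gamma_j\le\delta_j\le\Delta_j/2\le1,\qquad\mu_j^T\mu_{j+1}\ge\tfrac12,\qquad\|z_{j+1}-z_j\|\ge1. \tag{22}$$

For $j\ge J$, set

$$u_j=z_j-\sum_{l=J}^{j-1}l^2\mu_l,\qquad v_j=u_j-j^2\mu_j.$$

So,

$$u_{j+1}=v_j+(z_{j+1}-z_j),\qquad\|u_j-z_j\|\le j^3,\qquad\|v_j-z_j\|\le j^3. \tag{23}$$

To the point $u_j$ we assign the vector $\gamma_j\mu_j$ and the value $U_j=1+\sum_{l\ge j}\Delta_l$. To the point $v_j$ we assign the vector $\gamma_j\nu_j$ and the value $V_j=U_j-\Delta_j/2$. All these values belong to $(1,2]$. The corresponding affine functions are

$$\ell_j^u(x)=U_j+\gamma_j\mu_j^T(x-u_j),\qquad\ell_j^v(x)=V_j+\gamma_j\nu_j^T(x-v_j).$$

Let $y_0,y_1,y_2,\dots$ be the sequence $u_J,v_J,u_{J+1},v_{J+1},\dots$, and let $a_k$ and $c_k$ be the vector and the value assigned to $y_k$. Statements (b) and (c) follow from Lemma 4.1, (22) and (23). Using (10) and (11) with $i=0$, we get

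$$\max\{\ell_j^u(0),\ell_j^v(0)\}\le2-j^{-4}(j^6-j^3).$$

So, (a) also holds.

To prove (d), take one of the functions $\ell_j^u,\ell_j^v$ and one of the points $u_i,v_i$, other than the point to which that function belongs. By the *gap* of this pair we mean the value assigned to the point minus the value of the function at the point. By (22), it suffices to show that the gap is at least $\delta_{\min\{i,j\}}$.

Suppose first that the function is $\ell_j^u$ with $|i-j|\ge2$, or $\ell_j^v$ with $i\ne j$. Write $M=\max\{i,j\}$. By (10), (11) and (23), the value of the function at the point is at most

$$2-j^{-4}(M^6-2M^3)\le2-M^2/2\le0.$$

So, the gap is greater than 1.

Six pairs remain. Their gaps are computed using (23) and the orthogonality relations of Lemma 4.1(b).

| Function | Point | Gap |
|---|---|---|
| $\ell_j^u$ | $u_{j-1}$ | $\Delta_{j-1}-(j-1)^2\gamma_j\,\mu_j^T\mu_{j-1}$ |
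| $\ell_j^u$ | $v_{j-1}$ | $\Delta_{j-1}/2$ |
| $\ell_j^u$ | $v_j$ | $\delta_j+\Delta_j/2$ |
| $\ell_j^u$ | $u_{j+1}$ | $\delta_j$ |
| $\ell_j^u$ | $v_{j+1}$ | $\delta_j-\Delta_{j+1}/2+(j+1)^2\gamma_j\,\mu_j^T\mu_{j+1}$ |
| $\ell_j^v$ | $u_j$ | $\Delta_j/2$ |

The first gap is at least $\Delta_{j-1}-(j-1)^2\gamma_j=\delta_{j-1}$. The fifth is at least $\delta_j$, because $\mu_j^T\mu_{j+1}\ge1/2$ and $\Delta_{j+1}\le(j+1)^2\gamma_j$. For the other four, the required bound follows directly from (22). □

## 5 False convergence in three variables

We are now able to prove the main result.

**Theorem 5.1.** *Let $L>0$ and $\sigma_0>0$. There exist a point $y_0\in\mathbb R^3$ and convex $C^\infty$ functions $f_1,f_2:\mathbb R^3\to\mathbb R$, with Hessians bounded in norm by $L$, such that $f_1$ attains its minimum value $0$, $\inf f_2=-\infty$, and the following holds.*

*Apply Algorithm 2.1 to $f=f_1$ or $f=f_2$, from any $x_0\in\mathcal B(y_0,1)$, using (P) with $\sigma\ge\sigma_0$, (N) with $\sigma>0$, or (C). Then every line search has a unique solution, and the generated sequence is infinite and is the same in all these cases. It satisfies*

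$$\lim_{k\to\infty}f(x_k)=1,\qquad\lim_{k\to\infty}\nabla f(x_k)=0,\qquad\lim_{k\to\infty}\|x_k\|=\infty. \tag{24}$$

*Proof.* Let $\rho\ge0$ be a radial $C^\infty$ function on $\mathbb R^3$, supported in $\mathcal B(0,1)$ and with integral 1. Put $C_\rho=\int\|\nabla\rho\|$, and apply Lemma 4.2 with

$$\varepsilon=\min\{\sigma_0,\ 1/6,\ L/(2C_\rho)\}.$$

Write $\hat a_k=a_k/\|a_k\|$ and $\hat a_{-1}=0$.

We first add a small crease to each $\ell_k$, in order to make the line minimizers unique. For fixed $k$, consider the quotients

$$\frac{c_i-\ell_k(y_i)}{\|y_i-y_k\|},\qquad i\ne k.$$

By Lemma 4.2(c) and (d), they are positive and tend to $-a_k^Te>0$ as $i\to\infty$. So, their infimum $m_k$ satisfies $0<m_k\le-a_k^Te$. Set $\kappa_0=0$ and, for $k\ge1$, choose $\kappa_k>0$ such that

$$\kappa_k\le m_k/2,\qquad\kappa_k\|y_k\|\le1. \tag{25}$$

In particular, $\kappa_k\le\|a_k\|$. Define

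$$\varphi_k(x)=\ell_k(x)+\kappa_k|\hat a_{k-1}^T(x-y_k)|,\qquad F=\sup_{k\in\mathbb N}\varphi_k.$$

Each $\varphi_k$ is convex and has Lipschitz constant at most $2\|a_k\|$. Moreover, $\varphi_k(0)\le\ell_k(0)+1\to-\infty$. Hence $F$ is finite, convex and $2\varepsilon$-Lipschitz. The required functions are the convolutions

$$f_1=\max\{F,0\}*\rho,\qquad f_2=F*\rho.$$

They are convex and $C^\infty$, and their Hessians are bounded by $2\varepsilon C_\rho\le L$.

Let us compute their infima. By (25), for all $\tau\ge0$,

$$\varphi_k(\tau e)\le\varphi_k(0)+\tfrac12\tau\,a_k^Te.$$

Since $\varphi_k(0)\to-\infty$ and $a_k^Te<0$ for every $k$, it follows that $F(\tau e)\to-\infty$ as $\tau\to\infty$. By the Lipschitz property, $f_2(\tau e)\to-\infty$ and $f_1(\tau e)=0$ for large $\tau$. As $f_1\ge0$, its minimum value is 0.

Now we describe $f_1$ and $f_2$ near the points $y_i$. Let $x\in\mathcal B(y_i,3)$ and $k\ne i$. By (25) and Lemma 4.2(d),

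$$\varphi_i(x)-\varphi_k(x)\ge\tfrac12\big(c_i-\ell_k(y_i)\big)-6\big(\|a_i\|+\|a_k\|\big)\ge0.$$

Also, $\varphi_i(x)\ge1-6\varepsilon\ge0$. Thus $F=\max\{F,0\}=\varphi_i$ on $\mathcal B(y_i,3)$. Since $\rho$ is radial, both $f=f_1$ and $f=f_2$ satisfy

$$f(x)=\ell_k(x)+\kappa_k\,\theta\big(\hat a_{k-1}^T(x-y_k)\big)\quad\forall\,x\in\mathcal B(y_k,2),\ k\in\mathbb N, \tag{26}$$

where $\theta(t)=\int|t-\xi_1|\rho(\xi)\,d\xi$. The function $\theta$ is smooth and even. For $t>0$, we have $\theta'(t)=\int_{|\xi_1|<t}\rho(\xi)\,d\xi>0$. So, 0 is its unique minimizer.

We prove by induction that

$$x_k=y_k+r_k,\qquad\|r_k\|<1,\qquad\hat a_{k-1}^Tr_k=0. \tag{27}$$

This is true for $k=0$. Assume that it holds for some $k$. By (26) and $\hat a_{k-1}^Ta_k=0$,

$$\nabla f(x_k)=a_k,\qquad\nabla^2f(x_k)\,a_k=0.$$

Therefore, $d_k=-a_k$ for (C) and $d_k=-a_k/\sigma$ for (N).

For (P), consider $p=x_k-a_k/\sigma$. Since $\|a_k\|\le\sigma_0\le\sigma$, this point belongs to $\mathcal B(y_k,2)$. Moreover, $\hat a_{k-1}^T(p-y_k)=0$. So, $\nabla f(p)=a_k$ and $p$ solves (3). Hence $d_k=-a_k/\sigma$ in this case too.

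In the three cases, the search takes place on the half-line $\{x_k-t\hat a_k\mid t\ge0\}$. Define $r_{k+1}=r_k-(\hat a_k^Tr_k)\hat a_k$. Then $\|r_{k+1}\|<1$ and $\hat a_k^Tr_{k+1}=0$. By Lemma 4.2(b), the point

$$\bar x=y_{k+1}+r_{k+1}=x_k-(T_k+\hat a_k^Tr_k)\hat a_k$$

belongs to that half-line. By (26) and $a_{k+1}^T\hat a_k=0$, for small $|t|$ we have

$$f(\bar x+t\hat a_k)=\ell_{k+1}(\bar x)+\kappa_{k+1}\theta(t).$$

Thus $\bar x$ is a strict local minimizer of $f$ on the line. By convexity, it is the only minimizer on the line. So, $x_{k+1}=\bar x$, and the induction is complete.

Finally, $\nabla f(x_k)=a_k$ and $f(x_k)=c_k+a_k^Tr_k+\kappa_k\theta(0)$. The limits (24) follow from (27) and Lemma 4.2(a) and (c). □

**Remarks.**

1. Adding variables on which $f$ does not depend, we obtain the same result for all $n\ge3$. By Theorem 3.1, three is the least possible dimension for each of the three methods.

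2. The proof allows $\sigma$ to change from one iteration to the next. In particular, no rule for choosing positive regularization parameters in (N) avoids the failure.

3. On $f_1$, the proximal-point method without line searches satisfies $f_1(x_k)\le\sigma R^2/(2k)$, where $R$ is the distance from $x_0$ to the solution set [9]. It also converges with any constant steplength in $(0,2)$ [7]. By Theorem 5.1, for $n\ge3$, Algorithm 2.1 admits no bound on $f(x_k)-\min f$ that depends only on $n$, $L$, $\sigma$, $R$ and $k$ and tends to zero as $k\to\infty$.

4. For quadratics, unbounded DPP iterates certify that there is no solution. This test is lost for smooth convex functions: the same sequence is generated for $f_1$, which has minimizers, and for $f_2$, which is unbounded below.

## 6 A safeguard for the steplength

With bounded steplengths, false convergence is excluded by the usual quasi-Fejér argument (see [4, 10]). In this section we adapt that argument to a bound that is allowed to grow. Let $1\le\bar\alpha_0\le\bar\alpha_1\le\cdots$ be given.

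**Algorithm 6.1.** *Safeguarded line search*

Proceed as in Algorithm 2.1, taking as $\alpha_k$ a minimizer of $f(x_k+\alpha d_k)$ on $[0,\bar\alpha_k]$.

**Theorem 6.1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable. Assume that (P) is used, or that (C) is used and $\nabla f$ is Lipschitz. If*

$$\sum_{k=0}^\infty\frac1{\bar\alpha_k^2}=\infty, \tag{28}$$

*then every infinite sequence generated by Algorithm 6.1 is minimizing.*

*Proof.* Put $\sigma=1$ in the case (C), so that $d_k=-g_k/\sigma$ in both cases. The steplengths in $[0,1]$ are admissible. So, (4) remains valid, and there exists $c>0$ such that

$$f(x_k)-f(x_{k+1})\ge c\|g_k\|^2\quad\forall\,k\in\mathbb N. \tag{29}$$

For (P) this follows from (5). For (C) it follows by comparison with the steplength $\min\{1,1/L\}$, where $L>0$ is a Lipschitz constant of $\nabla f$.

Suppose that there exist $z\in\mathbb R^n$ and $\omega>0$ such that $f(x_k)\ge f(z)+\omega$ for all $k$. By (29), $S=\sum_k\|g_k\|^2$ is finite. By (4), $g_k^T(x_k-z)\ge\omega$. Therefore,

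$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2+\bar\alpha_k^2\|g_k\|^2/\sigma^2.$$

Since $\{\bar\alpha_k\}$ is nondecreasing and $\bar\alpha_k\ge1$, this gives $\|x_k-z\|^2\le C\bar\alpha_k^2$, where $C=\|x_0-z\|^2+S/\sigma^2$. Hence,

$$\|g_k\|^2\ge\frac{\omega^2}{\|x_k-z\|^2}\ge\frac{\omega^2}{C\bar\alpha_k^2}.$$

By (28), this contradicts $S<\infty$. □

**Remark.** The choice $\bar\alpha_k=\sqrt{k+1}$ satisfies (28). On the other hand, not every polynomial bound is a safeguard. In the example of Section 5, $T_k=O(k^{10})$ and $\|a_k\|\asymp k^{-4}$, so $\alpha_k=O(k^{14})$ for fixed $\sigma$. If $\bar\alpha_k$ is a sufficiently large multiple of $(k+1)^{14}$, Algorithm 6.1 generates the same nonminimizing sequence.

## 7 Conclusions

For the singular quadratics treated in [1], an exact line search can be safely added to the proximal-point method. For general smooth convex functions, the values still tend to the infimum when there are two variables or when the solution set is nonempty and bounded. With three variables and an unbounded solution set, they may converge to a nonoptimal limit from an open set of initial points, although the gradients tend to zero. The same happens with the steepest descent and regularized Newton methods.

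The failure comes from steps that are very long and gain very little. They move the iterates to regions where the function is so flat that the total decrease obtained afterwards is too small to close the gap to the minimum.

Two questions are left open. The first is the largest growth of $\bar\alpha_k$ that is always safe, for which Section 6 places the critical exponent between $1/2$ and $14$. The second is whether false convergence, with unique line minimizers, can occur for a semialgebraic convex function with Lipschitz gradient. The function constructed here is assembled from infinitely many pieces.
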